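# A Short Proof of the Oracle Property in Time-Varying Coefficient Models for Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin et al. (2019) estimated time-varying coefficients in panel data by penalizing their jumps, and obtained an oracle property by the three-stage argument of Fan and Li. We give a shorter proof. Written with the secant slopes of the penalty derivative, the gradient of the criterion satisfies one exact identity, from which existence of a local minimizer, its rate, sparsity, and asymptotic normality all follow. The numbers of time points and covariates are fixed, the subjects are independent and identically distributed under the usual moment and rank conditions, and the penalty is nondecreasing and differentiable away from zero. We also require a uniform expansion of the penalty derivative near the nonzero parameters. The original proof uses this tacitly, and an example shows that it cannot be omitted. The original assumptions on the tuning parameter and on the penalty near zero are replaced by one weaker threshold condition.

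**Keywords** Local minimizer · Oracle property · Panel data · Penalized least squares estimation · SCAD penalty

## 1 Introduction

Economic panels often follow many units over a few years, during which the effects of risk factors may change abruptly. An example is the collection rate of public pension contributions in the provinces of China. For these data, Lin et al. [8] used the model

$$Y_{it}=f_t+\sum_{j=1}^p\beta_{t,j}X_{it,j}+\alpha_i+\varepsilon_{it},\quad i=1,\ldots,n,\quad t=1,\ldots,T,\tag{1.1}$$

where $T$ and $p$ are fixed, $f_1=0$, and the subject effects $\alpha_i$ are nuisance parameters. They penalized the jumps of $f_t$ and $\beta_{t,j}$. Their main result, Theorem 2 of [8], states for a general penalty that an $n^{1/2}$-consistent local minimizer estimates the absent jumps as exactly zero with probability tending to 1, and is asymptotically normal in the other coordinates. Their Theorem 1 supplies the local minimizer.

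The proof in [8] follows Fan and Li [2], whose method was extended to growing dimension by Fan and Peng [3]. It first expands the criterion on a sphere around the true value, then proves a sparsity lemma uniformly over a neighborhood, and finally expands the equations of a restricted problem. For the smoothly clipped absolute deviation (SCAD) penalty, other arguments were given by Huang and Xie [4] and Kim et al. [7].

The work closest to ours uses first-order conditions. Zou [10] obtained sparsity of the adaptive Lasso in this way. Johnson et al. [6] derived sparsity and normality of $n^{1/2}$-consistent solutions directly from penalized estimating equations. Loh and Wainwright [9] bounded the error of stationary points by testing the first-order inequality in the direction of the true parameter. We borrow these ideas, together with the threshold $\inf_{x>0}\{x+\dot p_\lambda(x)\}$ of a penalty $p_\lambda$, which Antoniadis and Fan [1] and Fan and Li [2] used for univariate problems.

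Our contribution is to combine these devices so that a single identity, (A.1) below, proves both theorems. Its inner product with the estimation error gives existence and the rate. Its rows for the absent jumps give sparsity, and its other rows give normality. The criterion is never expanded, and no sparsity lemma or restricted problem is needed.

Section 2 sets out the conditions and the theorems. Section 3 examines the conditions on the penalty in two explicit settings, Sect. 4 compares the argument with earlier ones, and Sect. 5 concludes. The proofs are in the Appendix.

## 2 The Model and Main Results

Put $g_t=f_t-f_{t-1}$ for $t\ge2$, and $\gamma_{tj}=\beta_{t,j}-\beta_{t-1,j}$ for $t\ge1$, with $\beta_{0,j}=0$. Let $\theta$ collect these $k=Tp+T-1$ jumps, and let $\theta_0$ be its true value. Differencing (1.1) removes $\alpha_i$:

$$Y_{it}-Y_{is}=Z_{i,ts}'\theta_0+\varepsilon_{i,ts},\quad 1\le s<t\le T.\tag{2.1}$$

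Here $\varepsilon_{i,ts}=\varepsilon_{it}-\varepsilon_{is}$. The entry of $Z_{i,ts}$ for $g_d$ is $I(s<d\le t)$, and its entry for $\gamma_{dj}$ is $X_{it,j}I(d\le t)-X_{is,j}I(d\le s)$. With a nonrandom $\lambda=\lambda_n>0$, the criterion of [8] is

$$L_n(\theta)=S(\theta)+\sum_{j=1}^kp_\lambda(|\theta_j|),\qquad S(\theta)=\frac1n\sum_{i=1}^n\sum_{t>s}(Y_{it}-Y_{is}-Z_{i,ts}'\theta)^2.\tag{2.2}$$

We call an estimator a local minimizer if it locally minimizes $L_n$ with probability tending to 1.

Order the coordinates so that the nonzero entries of $\theta_0$ are the first $m$. The superscripts $(1)$ and $(2)$ denote the first $m$ and the last $k-m$ coordinates. For $j\le m$ write $x_j=|\theta_{j0}|$, and define, as in [8],

$$a_n=\max_{j\le m}\dot p_\lambda(x_j),\qquad b=\big(\dot p_\lambda(x_j)\,\mathrm{sgn}(\theta_{j0})\big)_{j\le m},\qquad \Sigma=\mathrm{diag}\{\ddot p_\lambda(x_j)\}_{j\le m},$$

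$$\Lambda=E\sum_{t>s}\big(Z^{(1)}_{i,ts}\big)^{\otimes2},\qquad \Upsilon=E\Big(\sum_{t>s}\varepsilon_{i,ts}Z^{(1)}_{i,ts}\Big)^{\otimes2},$$

where $v^{\otimes2}=vv'$. The regularity conditions are left implicit in [8]. We use the following, for all large $n$.

**(C1)** The arrays $(X_{it},\varepsilon_{it})_{t\le T}$ are independent and identically distributed over $i$. The matrix $G=E\sum_{t>s}Z_{i,ts}^{\otimes2}$ is finite and positive definite, and $\sum_{t>s}\varepsilon_{i,ts}Z_{i,ts}$ has mean zero and finite second moments.

**(C2)** The penalty $p_\lambda$ is continuous and nondecreasing on $[0,\infty)$ and differentiable on $(0,\infty)$, with $p_\lambda(0)=0$.

**(C3)** There are $\eta_n\to0$ and $0<r_n<\min_{j\le m}x_j$, with $\sqrt n\,r_n\to\infty$, such that for $j\le m$ and $|x-x_j|\le r_n$,

$$|\dot p_\lambda(x)-\dot p_\lambda(x_j)-\ddot p_\lambda(x_j)(x-x_j)|\le\eta_n|x-x_j|.$$

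If $m=0$, take $a_n=\eta_n=0$ and $r_n=1$.

Condition (C3) makes precise the $o(1)$ remainders in the Taylor expansions of the penalty in [8]. Those expansions are made at distances of order $\rho_n=n^{-1/2}$ for Theorem 2, and of order $\rho_n=n^{-1/2}+a_n$ for Theorem 1. If $\rho_n\to0$ and the expansion above is uniform over $|x-x_j|\le C\rho_n$ for each fixed $C$, then (C3) holds with $r_n=C_n\rho_n$, where $C_n\to\infty$ slowly enough. In the second case this also gives $a_n=o(r_n)$.

The data enter the proofs only through

$$G_n=\frac1n\sum_{i=1}^n\sum_{t>s}Z_{i,ts}^{\otimes2},\qquad \xi_n=\frac1n\sum_{i=1}^n\sum_{t>s}\varepsilon_{i,ts}Z_{i,ts}.$$

By (C1), the law of large numbers, and the central limit theorem,

$$G_n\to_pG,\qquad \xi_n=O_p(n^{-1/2}),\qquad \sqrt n\,\xi_n^{(1)}\to_dN(0,\Upsilon).\tag{2.3}$$

Finally, let

$$B=\{\theta:\|\theta-\theta_0\|\le r_n\},\qquad \tau_n=\inf_{x>0}\{x+\dot p_\lambda(x)\}.$$

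**Theorem 1** *Let (C1)–(C3) hold with $a_n=o(r_n)$. Then $L_n$ has a local minimizer in $B$ with probability tending to 1, and every local minimizer $\widehat\theta$ in $B$ satisfies*

$$\|\widehat\theta-\theta_0\|=O_p(n^{-1/2}+a_n).$$

In particular, an $n^{1/2}$-consistent local minimizer exists under (C1)–(C3) whenever $a_n=O(n^{-1/2})$. The assumption $\max_{j\le m}\ddot p_\lambda(x_j)\to0$ of [8] is not needed. The theorem concerns the case $a_n\to0$. If $a_n$ is bounded away from zero, the rate is trivially attained: a global minimizer has $S(\widehat\theta)\le L_n(0)=S(0)$, and so is $O_p(1)$ by (2.3).

**Theorem 2** (Oracle Property) *Let (C1)–(C3) hold, and suppose that $\sqrt n\,\tau_n\to\infty$. Then every $n^{1/2}$-consistent local minimizer $\widehat\theta$ satisfies*

(a) $\Pr(\widehat\theta^{(2)}=0)\to1$;

(b) $\sqrt n\,\{(2\Lambda+\Sigma)(\widehat\theta^{(1)}-\theta_0^{(1)})+b\}\to_dN(0,4\Upsilon)$.

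This contains Theorem 2 of [8]. The quantity in (b) is their $\sqrt n(2\Lambda+\Sigma)\{\widehat\theta^{(1)}-\theta_0^{(1)}+(2\Lambda+\Sigma)^{-1}b\}$ multiplied out. Their assumptions are $\lambda\to0$, $\sqrt n\lambda\to\infty$, and

$$\liminf_{n\to\infty,\ x\to0^+}\dot p_\lambda(x)/\lambda>0.\tag{2.4}$$

By (2.4), there are $c,\delta>0$ with $\dot p_\lambda\ge c\lambda$ on $(0,\delta]$ for all large $n$. Hence $\tau_n\ge\min(c\lambda,\delta)$, and $\sqrt n\,\tau_n\to\infty$.

The SCAD penalty has $\dot p_\lambda(x)=\lambda$ for $x\le\lambda$ and $\dot p_\lambda(x)=(a\lambda-x)_+/(a-1)$ for $x>\lambda$, where $a>2$. It fails the joint limit condition (2.4) when $\lambda\to0$, but it has $\tau_n=\lambda$. Suppose that (C1) holds, $\lambda\to0$, and $\sqrt n\lambda\to\infty$. For large $n$, the quantities $a_n$, $b$, and $\Sigma$ vanish, and (C3) holds with $\eta_n=0$ and the fixed radius $r_n=\min_jx_j/2$. Both theorems therefore apply, and every local minimizer in this fixed ball satisfies (a) and

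$$\sqrt n(\widehat\theta^{(1)}-\theta_0^{(1)})\to_dN(0,\Lambda^{-1}\Upsilon\Lambda^{-1}).$$

This is the limit law of the least squares estimator that knows the jump points.

The proof in [8] writes (2.4) as an iterated limit. Under that reading, (a) can fail for some $n^{1/2}$-consistent local minimizers (Setting 1 below). The same argument shows that one of them still has the oracle property.

**Proposition 1** *Let (C1)–(C3) hold. Suppose that $a_n=O(n^{-1/2})$, $\sqrt n\lambda\to\infty$, and $\liminf_{n\to\infty}\liminf_{x\to0^+}\dot p_\lambda(x)/\lambda>0$. Then some $n^{1/2}$-consistent local minimizer satisfies* (a) *and* (b).

The assumption on $a_n$ is no restriction in the setting of [8], where $\Sigma\to0$. If an $n^{1/2}$-consistent local minimizer exists there, the first $m$ rows of (A.1) force $b=O(n^{-1/2})$.

## 3 Analytical Study of the Conditions

This section is not used in the proofs. Take $T=2$, no covariates, and independent $N(0,1/2)$ errors, so that (C1) holds and $\theta=g_2$ is a scalar. Up to a term free of $\theta$,

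$$L_n(\theta)=(\theta-z)^2+p_\lambda(|\theta|),\qquad z=\frac1n\sum_{i=1}^n(Y_{i2}-Y_{i1})\sim N(\theta_0,1/n).$$

*Setting 1* (The threshold condition is necessary in this model.) Let $\theta_0=0$, and take any penalty satisfying (C2) for which $\sqrt n\,\tau_n\not\to\infty$. For some $M$ and infinitely many $n$, there is $y_n>0$ with $y_n+\dot p_\lambda(y_n)\le M/\sqrt n$.

For these $n$, consider the event $\sqrt n\,z>M$, whose probability is a positive constant. On this event $\dot L_n(y_n)<0$, and $L_n$ is increasing on $[z,\infty)$. So $L_n$ has a local minimizer $\widehat\theta\in(y_n,z]$. In all other cases let $\widehat\theta$ be a global minimizer, which lies between $0$ and $z$. Since $|\widehat\theta|\le|z|$, this local minimizer is $n^{1/2}$-consistent, and it violates (a).

For instance, $\lambda=n^{-1/4}$ and $\dot p_\lambda(x)=\lambda(1-nx)_+$ satisfy the iterated form of (2.4), but give $\tau_n\le1/n$.

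*Setting 2* (Condition (C3) cannot be omitted.) Let $\theta_0=1$, $\lambda=n^{-1/4}$, and $n\ge5$. Let $\dot p_\lambda$ equal $\lambda$ on $(0,1/4]$, $n^{-1/2}$ on $[1/2,1-2/n]$, and $0$ on $[1-1/n,\infty)$, with linear interpolation on the two gaps. Then $a_n=b=\Sigma=0$, and (C2) and all the hypotheses printed in the two theorems of [8] hold. Put

$$\widehat\theta=z-\tfrac12n^{-1/2}I(z<1).$$

With probability tending to 1, either $z>1$ or $3/4<z<1-2/n$. In both cases the penalty is affine near $\widehat\theta$ and $\dot L_n(\widehat\theta)=0$. Thus $\widehat\theta$ is an $n^{1/2}$-consistent local minimizer. However, $\sqrt n(\widehat\theta-1)$ has the law of $V-I(V<0)/2$ with $V\sim N(0,1)$, so (b) fails.

## 4 Analyzing the Steps of Earlier Proofs

Table 1 shows what replaces each stage of the standard argument.

**Table 1** Steps of the two proofs

| Conclusion | Argument of [2, 8] | Present argument |
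|---|---|---|
| Existence and rate | Expand $L_n$ uniformly on a sphere, compare three terms, and choose the radius for each probability level | Multiply (A.1) by the estimation error |
| Sparsity | Prove, uniformly over a neighborhood, that setting $\theta^{(2)}=0$ lowers $L_n$ | Compare one row of (A.1) with $\tau_n$ |
| Normality | Pass to the restricted problem and expand its equations | Read the first $m$ rows of (A.1) |

The first two stages of the standard argument control the criterion on whole sets of parameters. Here all three conclusions come from one formula at the single point $\widehat\theta$.

The arguments of [4, 7] allow growing dimension but are specific to SCAD. Huang and Xie [4] first prove consistency and then obtain the rate by a decomposition into shells. Kim et al. [7] verify that the oracle least squares estimator is a local minimizer, which is not true of a general penalty with $b\ne0$.

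Our proof of Theorem 2 follows the same plan as that of Johnson et al. [6]. They treat more general estimating functions, assume a negligible penalty bias, and establish existence by a separate construction. Under (C2), the condition $\sqrt n\,\tau_n\to\infty$ is an equivalent form of their requirement that $\sqrt n\inf_{0<x\le M/\sqrt n}\dot p_\lambda(x)\to\infty$ for every $M$. We save two steps. The threshold form turns sparsity into one inequality, with no localization over $M$, and existence comes from the identity that also gives the other conclusions.

## 5 Conclusion

Under (C1)–(C3) and the threshold condition, the oracle property of [8] follows from one identity for the gradient and the classical limits (2.3). When $a_n=o(r_n)$, the same identity produces a local minimizer and bounds the error of every local minimizer in $B$. The identity holds in any dimension, so it may also be useful for panels in which $T$ grows with $n$. We have not treated that case.

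## Appendix

Let $q(x)=\dot p_\lambda(|x|)\,\mathrm{sgn}(x)$ for $x\ne0$ and $q(0)=0$, and apply $q$ to vectors coordinatewise. Put $\Psi(\theta)=\dot S(\theta)+q(\theta)$, so that $\Psi_j(\theta)=\partial L_n(\theta)/\partial\theta_j$ whenever $\theta_j\ne0$.

For $\theta=\theta_0+u$, let $D$ be the diagonal matrix of secant slopes

$$D_j=\frac{q(\theta_j)-q(\theta_{j0})}{u_j}.$$

When $u_j=0$, set $D_j=\Sigma_{jj}$ for $j\le m$ and $D_j=0$ for $j>m$. (The local quadratic algorithm of [2] uses the same slopes taken from $0$ instead of $\theta_0$.) By (2.1) and (2.2), $\dot S(\theta)=2(G_nu-\xi_n)$. Hence, exactly,

$$\Psi(\theta)=(2G_n+D)u+q(\theta_0)-2\xi_n,\qquad q(\theta_0)=(b',0')'.\tag{A.1}$$

If $\theta\in B$ and $j\le m$, then $\theta_j$ is nonzero and has the sign of $\theta_{j0}$. So $D_j$ is the slope of $\dot p_\lambda$ between $x_j$ and $|\theta_j|$. By (C3) and (C2), respectively, we have on $B$

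$$|D_j-\Sigma_{jj}|\le\eta_n\quad(j\le m),\qquad D_j\ge0\quad(j>m).\tag{A.2}$$

### Proof of Theorem 1

Taking $x=x_j+r_n$ in (C3) gives $0\le\dot p_\lambda(x)\le a_n+(\Sigma_{jj}+\eta_n)r_n$. With (A.2), this shows that $D_j\ge-a_n/r_n-2\eta_n$ on $B$ for every $j$. If $\mu_n$ is the smallest eigenvalue of $G_n$, the eigenvalues of $2G_n+D$ are therefore at least

$$\kappa_n=2\mu_n-a_n/r_n-2\eta_n,$$

which tends in probability to a positive constant.

Let $\widehat\theta=\theta_0+u$ be any local minimizer of the restriction of $L_n$ to $B$. One exists because $L_n$ is continuous and $B$ is compact. If $\widehat\theta_j=0$, then $j>m$ and $u_j=0$. Hence $h\mapsto L_n(\theta_0+hu)$ is differentiable at $h=1$, with derivative $u'\Psi(\widehat\theta)$. Decreasing $h$ slightly stays in $B$ and cannot lower $L_n$, so $u'\Psi(\widehat\theta)\le0$. By (A.1),

$$\kappa_n\|u\|^2\le u'(2G_n+D)u\le u'\{2\xi_n-q(\theta_0)\}\le\|u\|\,(2\|\xi_n\|+\sqrt m\,a_n).$$

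On the event $\kappa_n>0$, whose probability tends to 1, every such $\widehat\theta$ thus satisfies

$$\|u\|\le(2\|\xi_n\|+\sqrt m\,a_n)/\kappa_n=O_p(n^{-1/2}+a_n).\tag{A.3}$$

This bound is $o_p(r_n)$. With probability tending to 1, $\widehat\theta$ is therefore interior to $B$, and so is a local minimizer of $L_n$ itself. □

The minimizer over $B$ can be chosen measurably. Indeed, a function that is measurable in the data and continuous on a compact Euclidean parameter set has a measurable minimizer [5, Lemma 2].

### Proof of Theorem 2

Let $u=\widehat\theta-\theta_0=O_p(n^{-1/2})$. With probability tending to 1, $\widehat\theta$ lies in $B$ and locally minimizes $L_n$. We work on this event, on which $\Psi_j(\widehat\theta)=0$ whenever $\widehat\theta_j\ne0$.

If $\widehat\theta_j\ne0$ for some $j>m$, then $u_j=\widehat\theta_j$ and $\dot p_\lambda(|u_j|)=|\dot S_j(\widehat\theta)|$. Therefore

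$$\tau_n\le|u_j|+\dot p_\lambda(|u_j|)\le\|u\|+2\|G_nu-\xi_n\|.$$

The right side is $O_p(n^{-1/2})$ and $\sqrt n\,\tau_n\to\infty$, so this has probability tending to 0. This proves (a).

When $u^{(2)}=0$, the first $m$ rows of (A.1) read

$$(2\Lambda_n+D^{(1)})u^{(1)}+b=2\xi_n^{(1)},$$

where $\Lambda_n$ and $D^{(1)}$ are the leading $m\times m$ blocks of $G_n$ and $D$. We have $\Lambda_n-\Lambda=o_p(1)$ by (2.3), and $\|D^{(1)}-\Sigma\|\le\eta_n$ by (A.2). Since $\sqrt n\,u=O_p(1)$,

$$\sqrt n\,\{(2\Lambda+\Sigma)u^{(1)}+b\}=2\sqrt n\,\xi_n^{(1)}+o_p(1)\to_dN(0,4\Upsilon).$$

This proves (b). □

### Proof of Proposition 1

There are $c>0$ and $\delta_n>0$ such that $\dot p_\lambda\ge c\lambda$ on $(0,\delta_n]$ for all large $n$. Let $\widehat\theta=\theta_0+u$ minimize $L_n$ over the compact set

$$K=\{\theta\in B:|\theta_j|\le\delta_n\text{ for all }j>m\}.$$

The segment from $\widehat\theta$ to $\theta_0$ lies in $K$. So the derivation of (A.3) applies unchanged, and $u=O_p(n^{-1/2})$.

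If $\widehat\theta_j\ne0$ for some $j>m$, moving this coordinate toward zero stays in $K$. Hence $\mathrm{sgn}(\widehat\theta_j)\Psi_j(\widehat\theta)\le0$, which gives

$$c\lambda\le\dot p_\lambda(|\widehat\theta_j|)\le2\|G_nu-\xi_n\|=O_p(n^{-1/2}).$$

Since $\sqrt n\lambda\to\infty$, (a) follows. With probability tending to 1, $\widehat\theta$ is then interior to $K$, and so locally minimizes $L_n$. The proof of (b) above used $\tau_n$ only through (a), so (b) holds as well. □
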